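# What a Small Amount of Shared Data Is Worth to Multi-Block ADMM: The Rate Is One Minus the Shared Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ye (2022) observed that reshuffling a pool of 1% of the data among the agents can make multi-block ADMM ten times faster. We ask what their algorithm, DRAP-ADMM, does as its penalty tends to infinity, a limit in which it would freeze without the pool. The answer has three parts. First, for least squares with a large penalty and no high-leverage pool observation, we determine the mean-square convergence rate with its sharp constant. On i.i.d. data the rate tends to $1-\alpha$, where $\alpha$ is the shared fraction, whatever the condition number. With $m$ of $n$ Gaussian observations shared in dimension $p$, the gap between the rate and one is asymptotic to $(\sqrt m-\sqrt p)^2/n$. Data heterogeneity shrinks the leading term of the gap by at most a factor $b-1$ for $b$ agents, and this is sharp. Second, a rate free of the conditioning of the data also holds for all smooth, strongly convex scalar losses and every update order. Third, lower bounds valid for every penalty show that tuning cannot beat order $1/\alpha$ iterations on ill-conditioned, nearly homogeneous data. The speedup comes from the pool alone: it survives when all agents work in parallel.

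## 1. Introduction

Distributed learning often has to leave most observations where they were collected, but a small sample can sometimes be released. Zhu and Ye (2022) proposed to use such a sample inside the alternating direction method of multipliers (ADMM). Their dual randomly assembled and permuted ADMM (DRAP-ADMM) deals a fixed pool of observations to the agents afresh at each iteration. In one of their experiments, a 1% pool cuts the iteration count from 3952 to 307.

The size of this effect is puzzling. Moving 1% of a large i.i.d. sample barely changes any local Hessian, so an analysis based on local Hessians cannot explain it.

This paper asks: **what happens to DRAP-ADMM when the penalty tends to infinity, and how much penalty is a shared observation worth?** Without a pool, a very large penalty leaves each agent stuck at its own estimator. We show that with a pool of full rank the algorithm keeps a linear rate. For least squares, the pool's Gram matrix $C$ and the penalty $\rho$ act to leading order through one coupling matrix,

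$$K=C+\frac{b+1}{\rho}I .$$

The penalty therefore behaves like synthetic shared data with identity covariance. That covariance does not match the features, and the mismatch produces a condition number. Real shared data has the right covariance, so the condition number cancels.

This gives a decision maker a price list. A representative pool of fraction $\alpha$ buys a factor $e$ in accuracy every $1/\alpha$ iterations or so, and the penalty only needs to be large enough.

## 2. Literature Review

Cyclic multi-block ADMM can diverge (Chen et al. 2016). Lin et al. (2015) prove linear convergence under strong convexity with a penalty bounded from above. Sun et al. (2020) prove that randomly permuted ADMM converges in expectation on linear systems, with a rate that depends on a condition number. Mihić et al. (2021) introduce random assembly of the blocks. They prove convergence in expectation for quadratic programs, give a criterion for almost sure convergence, and show that the iterates themselves can fail to converge. Zhu and Ye (2022) note that convergence in expectation carries over to DRAP-ADMM. Their rate comparison covers two or three homogeneous blocks without a pool, and they leave the effect of the pool to future work. We know of no earlier rate for these methods in terms of the amount of shared data.

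Learning through predictions on common observations goes back at least to Predd et al. (2006). They treat it as a successive projection method and show that $p$ linearly independent public observations suffice for exact linear regression, without giving a rate. Afonin and Karimireddy (2021) also relate distillation to alternating projections. Lemma 3.2 places DRAP-ADMM in this family.

The qualitative role of overlap is known in subspace correction. Lee et al. (2007) show that solvers for nearly singular systems are robust when the local kernels span the global kernel. Necoara and Takáč (2018) use the same spanning condition for feasible sketch descent under linear constraints, with rates expressed through an expected projection. We evaluate such a projection for a reshuffled pool. We also handle the multiplier step of ADMM and recover a factor of two that a one-step projection bound loses.

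We borrow two further ideas. The augmented Lagrangian serves as a potential at large penalties, as in Hong et al. (2016). Reversing the update order makes an expected sweep matrix symmetric, as in Sun et al. (2020).

Our main contribution is a two-sided estimate whose error is *relative* to the convergence gap and uniform in the dimension, the number of agents and the conditioning. Section 3 presents the theory, Section 4 draws consequences for algorithm design, and Section 5 concludes. Proofs are in the Appendix.

## 3. Theory

There are $n$ observations $(x_j,y_j)\in\mathbb R^p\times\mathbb R$, and $X$ has rows $x_j^\top$. We minimize

$$F(\beta)=\sum_{j=1}^n f_j(x_j^\top\beta),$$

where each $f_j$ is twice continuously differentiable with $f_j''>0$, and $F$ has a minimizer $\beta^*$. Least squares is the case $f_j(z)=\frac12(z-y_j)^2$.

The observations are partitioned into private sets $L_1,\dots,L_b$, with $b\ge2$, and a pool $R$. The pool size $m$ is a multiple of $b$, possibly zero. Write $\|v\|_M^2=v^\top Mv$ and

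$$A_i=X_{L_i}^\top X_{L_i},\qquad C=X_R^\top X_R,\qquad H_i=A_i+C/b,\qquad H=\sum_iH_i=X^\top X .$$

The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_p$, and $\kappa=\lambda_1/\lambda_p$. The following assumption holds throughout.

**Assumption 3.1.** $a:=\min_i\lambda_{\min}(A_i)>0$.

Table 1 summarizes the results for least squares with homogeneous agents.

| Pool | Penalty | Convergence time scale, in iterations | Source |
|---|---|---|---|
| none | large | $\approx\rho\lambda_1/(b+1)$ | Theorem 3.3 |
| $C=\alpha H$ | large | $\approx1/\alpha$ | Theorem 3.3 |
| $m>p$, Gaussian | large | $\approx n/(\sqrt m-\sqrt p)^2$ | Corollary 3.5 |
| $C=\alpha H$ | any | $\ge\min\{1/(4\alpha),\sqrt{\kappa/(4b+4)}\}$ | Theorem 3.6 |
| $m<p$ | any | $\ge\sqrt{\lambda_{m+1}/((2b+2)\lambda_p)}$ | Theorem 3.6 |

*Table 1. What the pool buys.*

### 3.1. DRAP-ADMM in Primal Form

The dual problem is $\min\{\sum_jf_j^*(t_j):X^\top t=0\}$, with solution $t_j^*=f_j'(x_j^\top\beta^*)$. Its augmented Lagrangian is

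$$\mathcal L(t,\beta)=\sum_jf_j^*(t_j)-\beta^\top X^\top t+\frac\rho2\|X^\top t\|^2 .$$

**Algorithm 1 (DRAP-ADMM).** Start from $(t^0,\beta^0)$ with each $t^0_j$ in the range of $f_j'$. At iteration $k=1,2,\dots$:

1. Deal the pool uniformly at random, $m/b$ observations to each agent. Let $S_i$ be $L_i$ together with the share of agent $i$.
2. Independently draw a uniform order $\sigma_1,\dots,\sigma_b$ of the agents.
3. For $l=1,\dots,b$, minimize $\mathcal L(\cdot,\beta^{k-1})$ over the block $t_{S_{\sigma_l}}$. Call the result $t^k$.
4. Set $\beta^k=\beta^{k-1}-\rho X^\top t^k$.

For least squares this is the algorithm of Zhu and Ye with equal shares. For logistic regression they add a splitting variable, which we omit.

Attach to any state $(t,\beta)$ the *predictions* $z_j=(f_j')^{-1}(t_j)$ and the *running estimator* $u=\beta-\rho X^\top t$. Let

$$\mathrm{Br}_j(z',z)=f_j(z')-f_j(z)-f_j'(z)(z'-z)$$

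be the Bregman divergence. For vectors, $\mathrm{Br}$ denotes its sum over $j$.

**Lemma 3.2.** *The update of agent $i$ computes*

$$w_i=\arg\min_{v}\ \sum_{j\in S_i}\mathrm{Br}_j(x_j^\top v,z_j)+\frac1{2\rho}\|v-u\|^2\tag{1}$$

*and sets $z_{S_i}\leftarrow X_{S_i}w_i$ and $u\leftarrow w_i$. The multiplier step sets $\beta^k=w_{\sigma_b}$ and $u\leftarrow2\beta^k-\beta^{k-1}$.*

Each agent thus fits the current predictions on its block and then overwrites them. For least squares, $t-t^*=z-X\beta^*$ is the prediction error of the agents' estimators.

A motivating example shows what to expect. Take least squares with $p=1$, all $x_j=1$ and private sets of equal size, and let $\rho\to\infty$ in (1). Each agent replaces the predictions on its block by their mean. Without a pool, nothing changes after one iteration. With a pool, a fraction $\alpha=m/n$ of each block carries the predictions of random agents, so

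$$\mathbb E\,w_i^+=(1-\alpha)w_i+\alpha\bar w,\qquad \bar w=\frac1b\sum_iw_i .$$

Expected disagreement contracts by $1-\alpha$.

### 3.2. The Exact Rate

For $w=(w_1,\dots,w_b)\in\mathbb R^{bp}$ and $M\succeq0$, define

$$\mathcal D_M(w)=\frac1b\sum_i\|w_i-\bar w\|_M^2,\qquad \mathcal N(w)=\min_v\sum_i\|w_i-v\|_{H_i}^2,\qquad \gamma(M)=\min_{\mathcal N(w)>0}\frac{\mathcal D_M(w)}{\mathcal N(w)} .$$

Put $K=C+(b+1)\rho^{-1}I$ and $\gamma=\gamma(K)$. Our error terms involve

$$\eta=\frac1{\rho a},\qquad \ell=\max_{i}\max_{j\in R}x_j^\top A_i^{-1}x_j,\qquad \delta=\max\{\eta,\ell\},$$

with $\ell=0$ for an empty pool. The number $\ell$ is the largest leverage of a pool observation against a private data set. For a fixed feature distribution and a fixed penalty, both $\eta$ and $\ell$ vanish as the private sets grow in proportion to $n$.

The mean-square convergence rate is

$$r=\sup_{t^0,\beta^0}\ \limsup_{k\to\infty}\big(\mathbb E\|t^k-t^*\|^2+\mathbb E\|\beta^k-\beta^*\|^2\big)^{1/(2k)} .$$

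We measure the initial error by $\Delta_0^2=\|t^0-t^*\|^2+\|\beta^0-\beta^*\|_H^2$.

**Theorem 3.3.** *There are absolute constants $c\ge1$ and $\delta_0\in(0,1/15]$, with $c\sqrt{\delta_0}\le1/2$, such that the following holds for least squares. If $\delta\le\delta_0$ and $\gamma\le1/3$, then*

$$(1-c\sqrt\delta)\,\gamma\ \le\ 1-r\ \le\ (1+3\eta)\,\gamma .\tag{2}$$

*If also $X^\top t^0=0$, then for all $k\ge0$,*

$$\mathbb E\|t^k-t^*\|^2\le c\,\big(1-(1-c\sqrt\delta)\gamma\big)^{2k}\Delta_0^2 .\tag{3}$$

*If $\delta\le\delta_0$ and $\gamma>1/3$, then (3) and the left inequality in (2) hold with $1/3$ in place of $\gamma$.*

The theorem makes no distributional assumption. It does not require the local Hessians to commute or to be similar, and a single agent's share of the pool may have rank far below $p$. Since $r<1$, the iterates also converge almost surely.

The limit $\rho\to\infty$ now has a simple description. The gap $\gamma$ tends to $\gamma(C)$, which is positive exactly when the pool has rank $p$. Moreover, $\gamma(C)$ and $\ell$ are unchanged by every invertible linear transformation of the features, so they cannot depend on $\kappa$.

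### 3.3. Impact of Data Heterogeneity and Pool Size

**Proposition 3.4.** *Let $\alpha_M=\lambda_{\min}(H^{-1}M)$.*

*(i) If $\theta H/b\preceq H_i\preceq\theta'H/b$ for all $i$, where $\theta>0$, then $\alpha_M/\theta'\le\gamma(M)\le\alpha_M/\theta$. In particular, $\gamma(M)=\alpha_M$ for homogeneous data.*

*(ii) For all data, $\gamma(M)\ge\alpha_M/(b-1)$. The constant $b-1$ cannot be lowered, even for $M=C$.*

With two agents, homogeneous data is therefore the worst case to leading order. This parallels the finding of Zhu and Ye for consensus ADMM. With three or more agents, heterogeneity can slow DRAP-ADMM, but only by a factor $b-1$.

**Corollary 3.5.** *Consider least squares with i.i.d. features and $\Sigma=\mathbb E\,x_jx_j^\top\succ0$. Let the partition be independent of the data, with private sets of equal size. Fix $b$ and let $n\to\infty$. The following limits hold in probability.*

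*(i) If the feature distribution and $\rho$ are fixed and $m/n\to\alpha\in[0,1/3)$, then $r\to1-\alpha$.*

*(ii) Let $x_j\sim N(0,\Sigma)$, where $p$, $\Sigma$ and $\rho$ may vary with $n$. Suppose $m\to\infty$, $m\le n/4$, $p/n\to0$, $\limsup p/m<1$ and $\rho m\lambda_{\min}(\Sigma)\to\infty$. Then*

$$\frac{n\,(1-r)}{(\sqrt m-\sqrt p)^2}\to1 .$$

For comparison, Zhu and Ye show that on homogeneous data, consensus ADMM with penalty $\rho_p$ has eigenvalues $b\rho_p/(b\rho_p+\lambda_i)$ and $\lambda_i/(b\rho_p+\lambda_i)$. Its best possible gap is thus $1/(1+\sqrt\kappa)$. In the limit (i), DRAP-ADMM with any fixed penalty exceeds this gap once $\alpha>1/(1+\sqrt\kappa)$.

### 3.4. Limits of Tuning the Penalty

Could a smaller penalty do better? To compare all penalties, define the *relaxation time*

$$T=\sup\Big\{\Delta_0^{-1}\sum_{k\ge0}\big(\mathbb E\|t^k-t^*\|^2\big)^{1/2}:\ X^\top t^0=0,\ \Delta_0>0\Big\}.$$

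A root-mean-square error bound $c'q^k\Delta_0$ implies $T\le c'/(1-q)$. In particular, (3) gives $T=O(1/\gamma)$.

**Theorem 3.6.** *For least squares, any leverage and every $\rho>0$,*

$$T\ge\max\Big\{\frac1{2\gamma},\ \frac1{\rho\lambda_p}\Big\}.$$

*If $H_i\succeq\theta H/b$ for all $i$ and $C\preceq\alpha H$, then for every $\rho>0$,*

$$T\ge\min\Big\{\frac\theta{4\alpha},\sqrt{\frac{\theta\kappa}{4(b+1)}}\Big\},\qquad\text{and if }m<p,\qquad T\ge\sqrt{\frac{\theta\lambda_{m+1}}{2(b+1)\lambda_p}} .$$

For nearly homogeneous data with a representative low-leverage pool and $\kappa\gtrsim b/\alpha^2$, every sufficiently large penalty is therefore optimal up to a constant factor. With fewer than $p$ shared observations, no penalty gives a guarantee free of conditioning.

### 3.5. General Losses and Update Orders

If we give up the sharp constant, we can drop the quadratic loss, the leverage restriction and the random order. Let $V^k=2(\mathcal L(t^k,\beta^k)+F(\beta^*))$.

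**Theorem 3.7.** *Suppose $0<\mu\le f_j''\le\nu$ for all $j$, and $C\succ0$. Put $\gamma_\ell=\gamma(C)/(1+\ell)$, and let $\rho\ge36/(\mu a\gamma_\ell)$. Let each update order be an arbitrary function of the past and of the current deal. Then for $k\ge1$,*

$$\mathbb E\|z^k-X\beta^*\|^2\le\frac2\mu\Big(1-\frac{\mu\gamma_\ell}{3\nu}\Big)^{k-1}\mathbb EV^1 .$$

The ratio $\nu/\mu$ belongs to the scalar loss and does not involve $X$. The theorem includes the fixed cyclic order. The logistic loss has no global lower curvature bound, but Theorem 3.3 applies to it locally.

**Proposition 3.8.** *Let $\tilde r<1$ be the rate of Algorithm 1 for least squares with features $f_j''(x_j^\top\beta^*)^{1/2}x_j$. For every $q>\tilde r$ and $\pi>0$, there is a neighborhood of $(t^*,\beta^*)$ from which Algorithm 1 for the losses $f_j$ has error $O(q^k)$ with probability at least $1-\pi$.*

## 4. Algorithms Design and Reported Numerical Results

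### 4.1. Removing the sequential sweep

At $\rho=\infty$ the running estimator drops out of (1), and the agents no longer wait for one another.

**Algorithm 2 (parallel least squares).** Start from $z^0=y$. At each iteration, deal the pool as in Algorithm 1. All agents simultaneously compute $w_i=\arg\min_v\|X_{S_i}v-z_{S_i}\|^2$ and set $z_{S_i}\leftarrow X_{S_i}w_i$.

This is a parallel, reshuffled relative of the method of Predd et al. (2006). It has no parameter, and only the $m$ pool predictions are communicated.

**Proposition 4.1.** *If $\ell\le\delta_0$, Algorithm 2 satisfies*

$$\mathbb E\|z^k-X\beta^*\|^2\le c\,\big(1-(1-c\sqrt\ell)\min\{\gamma(C),\tfrac13\}\big)^{2k}\|y-X\beta^*\|^2 .$$

### 4.2. Giving the penalty the covariance of the pool

The formula for $K$ also suggests a way past $1/\alpha$. If the features are whitened by the pool, the synthetic data represented by the penalty acquires nearly the right covariance. Preconditioning by a sample is a standard idea (Rokhlin and Tygert 2008), and Zhu and Ye use it for conjugate gradients. Theorem 3.3 shows that it works for DRAP-ADMM too.

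**Proposition 4.2.** *Suppose $\ell\le\delta_0$, $C\succ0$, and $sC\preceq A_i\preceq H_i\preceq\chi sC$ for all $i$ and some $s>0$. For least squares with features $C^{-1/2}x_j$ and $\rho=1/(\delta_0s)$, Algorithm 1 has rate $r\le1-\delta_0/(2\chi)$.*

For Gaussian data as in Corollary 3.5(ii), with $4p\le m=o(n)$, one can take $\chi=9+o(1)$. About $4p$ shared observations then give a rate bounded by an absolute constant below one.

### 4.3. Comparison with reported experiments

We ran no new experiments. Zhu and Ye report errors after 200 iterations on the Year Prediction MSD data, with $n=463{,}715$, $p=90$ and $\rho=1$.

| Order | No pool | 5% pool |
|---|---|---|
| Double sweep | $34.4$ | $1.44\times10^{-5}$ |
| Cyclic | $34.4$ | $1.13\times10^{-5}$ |
| Random | $34.4$ | $9.25\times10^{-6}$ |

*Table 2. Errors reported by Zhu and Ye (2022).*

This is the pattern that the large-penalty limit predicts: the runs without a pool stall, and the order hardly matters. Taking the stalled error as a proxy for the starting error gives a contraction of about $0.93$ per iteration, against $1-\alpha=0.95$. The comparison is only indicative, since we have not checked our hypotheses on this data set.

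## 5. Conclusions

A reshuffled pool couples the agents in the geometry of their own data. At large penalties, this replaces the condition number in the complexity of DRAP-ADMM by the inverse of the shared fraction.

Our convergence guarantees need private data of full rank and a penalty that is not too small. For smaller penalties we prove only lower bounds. The exact rate in that range, the case of rank-deficient agents, and a global rate for logistic regression remain to be found.

## References

Afonin A, Karimireddy SP (2021) Towards model agnostic federated learning using knowledge distillation. arXiv:2110.15210.

Chen C, He B, Ye Y, Yuan X (2016) The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155.

Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

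Hong M, Luo ZQ, Razaviyayn M (2016) Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26.

Lee YJ, Wu J, Xu J, Zikatanov L (2007) Robust subspace correction methods for nearly singular systems. *Math. Models Methods Appl. Sci.* 17.

Lin T, Ma S, Zhang S (2015) On the global linear convergence of the ADMM with multiblock variables. *SIAM J. Optim.* 25.

Mihić K, Zhu M, Ye Y (2021) Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. *Math. Program. Comput.* 13.

Necoara I, Takáč M (2018) Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530.

Predd JB, Kulkarni SR, Poor HV (2006) Distributed kernel regression: An algorithm for training collaboratively. arXiv:cs/0601089.

Rokhlin V, Tygert M (2008) A fast randomized algorithm for overdetermined linear least-squares regression. *Proc. Natl. Acad. Sci. USA* 105.

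Silverstein JW (1985) The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* 13.

Sun R, Luo ZQ, Ye Y (2020) On the efficiency of random permutation for ADMM and coordinate descent. *Math. Oper. Res.* 45.

Zhu M, Ye Y (2022) How a small amount of data sharing benefits distributed optimization and learning: The upside of data heterogeneity. arXiv:2208.09735.

# Appendix

## A. Proofs on Section 3

Write $\epsilon=1/\rho$ and $z^*=X\beta^*$. Given a deal, let $o(j)$ be the agent that holds observation $j$. Define $Z:\mathbb R^{bp}\to\mathbb R^n$ by $(Zw)_j=x_j^\top w_{o(j)}$, and let $\Pi$ be the orthogonal projection onto its range. Note that $Z(v,\dots,v)=Xv$. For any two deals, the private rows alone give

$$a\|w-w'\|^2\le\|Zw-Z'w'\|^2 .\tag{4}$$

### A.1. Proof on Lemma 3.2, and preliminary estimates

**Part 1. The primal form.** Let $w_i$ solve (1). Put $t_j^+=f_j'(x_j^\top w_i)$ on $S_i$ and $t_j^+=t_j$ elsewhere. Stationarity in (1) reads

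$$X^\top(t^+-t)+\epsilon(w_i-u)=0,$$

that is, $w_i=\beta-\rho X^\top t^+$. Hence $(f_j^*)'(t_j^+)=x_j^\top(\beta-\rho X^\top t^+)$ on $S_i$, which is the optimality condition for the block.

After the sweep, $u=\beta^{k-1}-\rho X^\top t^k=\beta^k$. After the multiplier step, $u=\beta^k-\rho X^\top t^k=2\beta^k-\beta^{k-1}$. ∎

Thus $z^k=Z_kw^k$ for $k\ge1$, where $Z_k$ and $w^k$ belong to iteration $k$. Within an iteration, $u_0$ denotes the incoming running estimator and $u_l=w_{\sigma_l}$ the subsequent ones.

**Part 2. The potential.** Let $V=2(\mathcal L+F(\beta^*))$. Fenchel's equality gives $\mathrm{Br}(Xv,z)=F(v)+\sum_jf_j^*(t_j)-v^\top X^\top t$. Since $u-\beta=-\rho X^\top t$, every $v\in\mathbb R^p$ satisfies

$$V+2(F(v)-F(\beta^*))=2\,\mathrm{Br}(Xv,z)+\epsilon\|u-v\|^2-\epsilon\|\beta-v\|^2 .\tag{5}$$

Apply (5) with $v=u_l$ before and after the $l$-th block update, and sum over $l$. The multiplier step raises $\mathcal L$ by $\epsilon\|\beta^+-\beta\|^2$. So over one iteration,

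$$V-V^+=2\,\mathrm{Br}(z^+,z)+\epsilon\sum_{l=1}^b\|u_l-u_{l-1}\|^2-2\epsilon\|\beta^+-\beta\|^2 .\tag{6}$$

Suppose $\mu\le f_j''\le\nu$; for least squares, $\mu=\nu=1$. At the end of any iteration, $\beta$ is one of the $w_i$. Therefore (4) and (5) give, for every $v$,

$$(\mu-\eta)\|z-z^*\|^2+\epsilon\|u-\beta^*\|^2\ \le\ V\ \le\ \nu\|z-Xv\|^2+\epsilon\|u-v\|^2 .\tag{7}$$

**Part 3. The random deal.** Let $\mathbf H=\mathrm{diag}(H_1,\dots,H_b)$ and $\bar Z=\mathbb EZ$. Let $G_M$ be the symmetric matrix with $w^\top G_Mw=\mathcal D_M(w)$. Direct computation gives

$$\mathbb EZ^\top Z=\mathbf H,\qquad \bar Z^\top\bar Z=\mathbf H-G_C .\tag{8}$$

If $M\succ0$, the kernel of $G_M$ consists of the consensus vectors $(v,\dots,v)$. In that case $\gamma(M)$ is the least positive eigenvalue of $\mathbf H^{-1}G_M$. Define

$$\Phi(z)=\min_w\mathbb E\|z-Zw\|^2=\|z\|^2-\|\bar Z^\top z\|_{\mathbf H^{-1}}^2,$$

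and let $\hat w(z)$ be the minimizer. The function $\sqrt\Phi$ is a seminorm bounded by the Euclidean norm.

**Lemma A.1.** *For fixed $z$ and $w$:*

*(a) $\Phi(z)\le(1+\ell)\,\mathbb E\|z-\Pi z\|^2$, and $\mathbb E\|\Pi z-Z\hat w(z)\|^2\le\ell\,\mathbb E\|z-\Pi z\|^2$.*

*(b) $\mathbb E\Phi(Zw)\ge(2-\ell)\mathcal D_C(w)-\|G_Cw\|_{\mathbf H^{-1}}^2$.*

*(c) If $C\succ0$, then $\Phi(z)\ge\gamma(C)\min_v\|z-Xv\|^2$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge b$. Suppose that vectors $g_j(i)$ satisfy $\sum_ig_j(i)=0$ for each $j\in R$. For $j\ne j'$, sampling without replacement gives

$$\mathbb E\langle g_j(o(j)),g_{j'}(o(j'))\rangle=-\frac1{b(m-1)}\sum_i\langle g_j(i),g_{j'}(i)\rangle .$$

Since $\|\sum_jg_j(i)\|^2\ge0$, these cross terms sum to at most $(m-1)^{-1}\sum_j\mathbb E\|g_j(o(j))\|^2$. Hence

$$\mathbb E\Big\|\sum_{j\in R}g_j(o(j))\Big\|^2\le\frac b{b-1}\sum_{j\in R}\mathbb E\|g_j(o(j))\|^2 .\tag{9}$$

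(a) Fix $i$, and put $S=S_i$ and $\psi=z-X\hat w_i(z)$. Let $\Phi_i=\mathbb E\|\psi_S\|^2$, so that $\Phi=\sum_i\Phi_i$. The normal equation for $\hat w_i$ says that $g=X_S^\top\psi_S$ has mean zero. Thus

$$g=\sum_{j\in R}\big(1_{o(j)=i}-1/b\big)\psi_jx_j,$$

and (9) gives $\mathbb E\|g\|_{A_i^{-1}}^2\le\ell\|\psi_R\|^2/b\le\ell\Phi_i$.

Form $h\in\mathbb R^S$ by subtracting $X_{L_i}A_i^{-1}g$ from the private coordinates of $\psi_S$. Then $X_S^\top h=0$, so $\langle h,\psi_S\rangle=\langle h,(z-\Pi z)_S\rangle$. Because $\mathbb Eg=0$,

$$\mathbb E\langle h,\psi_S\rangle=\Phi_i,\qquad \mathbb E\|h\|^2=\Phi_i+\mathbb E\|g\|_{A_i^{-1}}^2\le(1+\ell)\Phi_i .$$

Cauchy–Schwarz gives $\Phi_i\le(1+\ell)\mathbb E\|(z-\Pi z)_S\|^2$. Summing over $i$ proves the first claim. The second follows from

$$\Phi(z)=\mathbb E\|z-\Pi z\|^2+\mathbb E\|\Pi z-Z\hat w(z)\|^2 .$$

(b) Put $\xi=(Z-\bar Z)w$. Since $\Phi$ is a quadratic form, $\mathbb E\Phi(Zw)=\Phi(\bar Zw)+\mathbb E\Phi(\xi)$. By (8),

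$$\Phi(\bar Zw)=\mathcal D_C(w)-\|G_Cw\|_{\mathbf H^{-1}}^2,\qquad \mathbb E\|\xi\|^2=\mathcal D_C(w).$$

Every block of $\bar Z^\top\xi$ equals $b^{-1}\sum_{j\in R}x_jx_j^\top(w_{o(j)}-\bar w)$. So (9) and $H_i\succeq A_i$ give $\mathbb E\|\bar Z^\top\xi\|_{\mathbf H^{-1}}^2\le\ell\,\mathcal D_C(w)/(b-1)$, which proves (b).

(c) By (8), the matrices $\bar Z\mathbf H^{-1}\bar Z^\top$ and $I-\mathbf H^{-1}G_C$ have the same nonzero eigenvalues, with multiplicity. The eigenvalue $1$ has multiplicity $p$. Its eigenspace for the first matrix is the range of $X$, because $\Phi$ vanishes there. All other eigenvalues are at most $1-\gamma(C)$. ∎

### A.2. Proof on Theorem 3.3

Constants in $O(\cdot)$ are absolute, and $\delta$ is smaller than a suitable absolute constant. Put

$$\gamma'=\min\{\gamma,1/3\},\qquad \Gamma=\gamma'(2-\gamma')\le5/9,\qquad \tau(w)=\mathcal D_{K-C}(w)=(b+1)\epsilon\,\mathcal D_I(w).$$

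Parts 1–4 prove the upper bound on $r$. The idea is to replace the estimators by nearby ones that are independent of the latest random choices, and to charge the error to the motion of the algorithm. Parts 5 and 6 prove the lower bound.

**Part 1. A spectral inequality.** We claim that for fixed $w$,

$$\mathbb E\Phi(Zw)+2\tau(w)\ge(1-O(\sqrt\delta))\,\Gamma\,\mathcal N(w).\tag{10}$$

We have $0\preceq G_C\preceq\mathbf H$ and $0\preceq G_{K-C}\preceq2\eta\mathbf H$. Therefore $\|G_Cw\|^2_{\mathbf H^{-1}}\le\mathcal D_C(w)$ and $\|G_{K-C}w\|^2_{\mathbf H^{-1}}\le2\eta\tau(w)$. Expanding the square gives

$$\|G_Kw\|^2_{\mathbf H^{-1}}\ge\|G_Cw\|^2_{\mathbf H^{-1}}-\sqrt{2\eta}\,\mathcal D_K(w).$$

By Lemma A.1(b), the left side of (10) is at least

$$(2-\ell-\sqrt{2\eta})\,\mathcal D_K(w)-\|G_Kw\|^2_{\mathbf H^{-1}} .$$

Expand $w$ in an $\mathbf H$-orthonormal eigenbasis of $\mathbf H^{-1}G_K$. The squared coefficients belonging to positive eigenvalues sum to $\mathcal N(w)$. Each such eigenvalue $s$ lies in $[\gamma',1+2\eta]$, where

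$$s(2-s-\ell-\sqrt{2\eta})\ge(1-O(\sqrt\delta))\,s(2-s)\ge(1-O(\sqrt\delta))\,\Gamma .$$

This proves (10).

**Part 2. The contribution of the penalty.** For iteration $k$, define

$$\mathsf v_k=\mathbb EV^k,\qquad \mathsf a_k=\mathbb E\|z^k-z^{k-1}\|^2,$$

$$\mathsf p_k=\epsilon\,\mathbb E\sum_l\|u_l-u_{l-1}\|^2,\qquad \mathsf q_k=2\epsilon\,\mathbb E\|\beta^k-\beta^{k-1}\|^2 .$$

Let $P_k=\mathsf a_k+\mathsf p_k$. By (6),

$$\mathsf v_k-\mathsf v_{k+1}=\mathsf a_{k+1}+\mathsf p_{k+1}-\mathsf q_{k+1}.$$

Fix $k\ge3$ and write $\bar P=P_{k-1}+P_k+P_{k+1}$. We repeatedly use the following fact: if $x^2=O(\bar P)$ and $|x-x'|=O(\sqrt{\delta\bar P})$, then $x'^2=x^2+O(\sqrt\delta\bar P)$.

In iteration $k+1$ we have $u_0=2w^k_{i'}-w^{k-1}_{i''}$, where $i'$ and $i''$ are the last agents of iterations $k$ and $k-1$. The indices $i'$, $i''$ and the current order $\sigma$ are uniform, mutually independent, and independent of $w^{k-2}$. By (4),

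$$\epsilon\,\mathbb E\|w^j-w^{k-2}\|^2=O(\delta\bar P),\qquad j=k-1,\,k,\,k+1.\tag{11}$$

For fixed indices, $(u_l-u_{l-1})_{l\le b}$ and $\beta^{k+1}-\beta^k$ are linear in $(w^{k-1},w^k,w^{k+1})$, with operator norm $O(1)$. Replacing all three tuples by $w^{k-2}$ thus changes $\sqrt{\mathsf p_{k+1}}$ and $\sqrt{\mathsf q_{k+1}}$ by $O(\sqrt{\delta\bar P})$. For a fixed $w$,

$$\mathbb E\|w_{\sigma_1}-2w_{i'}+w_{i''}\|^2=6\mathcal D_I(w),\qquad \mathbb E\|w_{\sigma_b}-w_{i'}\|^2=2\mathcal D_I(w),$$

$$\sum_{l=2}^b\mathbb E\|w_{\sigma_l}-w_{\sigma_{l-1}}\|^2=2b\,\mathcal D_I(w).$$

Set $\mathsf s=\epsilon\,\mathbb E\mathcal D_I(w^{k-2})$. Since $\mathsf p_{k+1}\le\bar P$, we get $b\,\mathsf s=O(\bar P)$ and

$$\mathsf p_{k+1}=(2b+6)\mathsf s+O(\sqrt\delta\bar P),\qquad \mathsf q_{k+1}=4\mathsf s+O(\sqrt\delta\bar P).$$

The difference $2(b+1)\mathsf s$ is the origin of the coefficient $b+1$ in $K$. Consequently,

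$$\mathsf v_k-\mathsf v_{k+1}=\mathsf a_{k+1}+2\,\mathbb E\tau(w^{k-2})+O(\sqrt\delta\bar P)\ \ge\ \tfrac12P_{k+1}-O(\sqrt\delta\bar P).\tag{12}$$

**Part 3. The contribution of the pool.** Let $\hat w=\hat w(z^{k-1})$, which is independent of the $k$-th deal, and let $\hat z=Z_k\hat w$. On the $l$-th block $S$ of iteration $k$, stationarity in (1) reads

$$X_S^\top(z^k-z^{k-1})_S=-\epsilon(u_l-u_{l-1}).$$

Since $X_S^\top X_S\succeq aI$, this gives $\mathbb E\|z^k-\Pi_kz^{k-1}\|^2\le\eta\,\mathsf p_k$. Because $z^k$ lies in the range of $\Pi_k$, Lemma A.1(a) gives $\mathbb E\|\Pi_kz^{k-1}-\hat z\|^2\le\ell\,\mathsf a_k$. Hence

$$\mathbb E\|z^k-\hat z\|^2\le2\delta P_k .\tag{13}$$

Lemma A.1(a) also gives $\mathbb E\Phi(z^k)\le(1+\ell)\mathsf a_{k+1}$. With (13), this yields

$$\mathbb E\Phi(\hat z)\le\mathsf a_{k+1}+O(\sqrt\delta\bar P).$$

Next, $\sqrt\tau$ is a seminorm bounded by $\sqrt{2\epsilon}\,\|\cdot\|$. So (4), (11) and (13) give

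$$\mathbb E\tau(\hat w)=\mathbb E\tau(w^{k-2})+O(\sqrt\delta\bar P).$$

Insert both estimates into the equality in (12), and apply (10) conditionally on $\hat w$:

$$\mathsf v_k-\mathsf v_{k+1}\ge(1-O(\sqrt\delta))\,\Gamma\,\mathbb E\mathcal N(\hat w)-O(\sqrt\delta\bar P).\tag{14}$$

Let $v$ attain the minimum in $\mathcal N(\hat w)$. It is independent of the $k$-th deal, so $\mathbb E\|\hat z-Xv\|^2=\mathbb E\mathcal N(\hat w)$. For $u=2\beta^k-\beta^{k-1}$, inequality (4) gives

$$\sqrt\epsilon\,\|u-v\|\le\sqrt\eta\,\big(3\|z^k-Xv\|+\|z^k-z^{k-1}\|\big).$$

By (7) and (13),

$$\sqrt{\mathsf v_k}\le(1+3\sqrt\delta)\sqrt{\mathbb E\mathcal N(\hat w)}+O(\sqrt{\delta\bar P}).$$

Squaring and using $2xx'\le\sqrt\delta\,x^2+x'^2/\sqrt\delta$ gives

$$\mathsf v_k\le(1+O(\sqrt\delta))\,\mathbb E\mathcal N(\hat w)+O(\sqrt\delta\bar P).\tag{15}$$

**Part 4. Closing the recursion.** By (12), (14) and (15), there is an absolute multiple $\zeta$ of $\sqrt\delta$ such that, for all $k\ge3$,

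$$\mathsf v_k-\mathsf v_{k+1}\ge(1-\zeta)\Gamma\mathsf v_k-\zeta\bar P,\qquad \mathsf v_k-\mathsf v_{k+1}\ge\tfrac12P_{k+1}-\zeta\bar P .$$

Average these with weights $1-20\zeta$ and $20\zeta$. Set

$$\Gamma'=(1-20\zeta)(1-\zeta)\Gamma,\qquad W_k=\mathsf v_k+9\zeta P_k+3\zeta P_{k-1}.$$

Since $1-\Gamma'\ge4/9$, we obtain

$$W_{k+1}\le(1-\Gamma')\mathsf v_k+4\zeta P_k+\zeta P_{k-1}\le(1-\Gamma')W_k .$$

Also $1-\Gamma'\le(1-\gamma')^2+42\zeta\gamma'$, so $\sqrt{1-\Gamma'}\le1-(1-32\zeta)\gamma'$. By (4) and (7),

$$a\,\mathbb E\|\beta^k-\beta^*\|^2\le\mathbb E\|t^k-t^*\|^2\le2\mathsf v_k\qquad(k\ge1).$$

This proves the left inequality in (2).

For (3), we must control the first iterations. Each update (1) is an orthogonal projection of $(z-z^*,\sqrt\epsilon(u-\beta^*))$. Hence the $k$-th sweep lowers the expected squared norm of this vector by exactly $P_k$. With (4) and (7), this gives $P_{k+1}\le2\mathsf v_k$ and $\mathsf q_{k+1}=O(\mathsf v_k)$ for $k\ge1$. Thus $\mathsf v_2$ and $W_3$ are $O(\mathsf v_1)$.

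If $X^\top t^0=0$, the first sweep starts from $u=\beta^0$, so

$$\|z^1-z^*\|^2+\epsilon\|\beta^1-\beta^*\|^2\le\|z^0-z^*\|^2+\epsilon\|\beta^0-\beta^*\|^2\le\Delta_0^2 .$$

Then (7) with $v=\beta^*$ gives $\mathsf v_1=O(\Delta_0^2)$, and (3) follows.

**Part 5. A slowly moving vector.** This part holds for all $\rho$ and $\ell$. Given the order, define $B$ on $\mathbb R^{bp}$ by $(B\omega)_{\sigma_l}=\omega_{\sigma_l}-\omega_{\sigma_{l-1}}$, with $\omega_{\sigma_0}=0$. In the variables $\omega_i=w_i^+-u_0$, the sweep solves

$$(Z^\top Z+\epsilon B)\,\omega=Z^\top(z-Xu_0).$$

Define $Q=I-\mathbb E\,Z(Z^\top Z+\epsilon B)^{-1}Z^\top$. The mean errors $e^k=\mathbb E(t^k-t^*)$ and $d^k=\mathbb E(\beta^k-\beta^*)$ then obey

$$e^{k+1}=e^k-Q\big(e^k-X(d^k-\rho X^\top e^k)\big),\qquad d^{k+1}=d^k-\rho X^\top e^{k+1}.\tag{16}$$

Let $\Pi_0$ be the orthogonal projection onto $\ker X^\top$.

**Lemma A.2.** *The matrix $Q$ is symmetric positive definite. With $\vartheta=\min\{2,1+\eta\}$, there is a vector $\xi$ with $\Pi_0\xi\ne0$ such that*

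$$\xi^\top Q\xi\le\vartheta\gamma\,\|\Pi_0\xi\|^2,\qquad \|\xi-Xv\|^2\ge ab\|v\|^2\quad\text{for all }v .$$

*Proof.* Reversing the order transposes $B$, so $Q$ is symmetric. Let $B_s\succ0$ and $B_a$ be the symmetric and skew parts of $B$.

For $Y\succ0$ and skew $\Omega$, the symmetric part of $(Y+\Omega)^{-1}$ is $(Y+\Omega^\top Y^{-1}\Omega)^{-1}$. Therefore, for every $\xi$,

$$\xi^\top Q\xi=\mathbb E\min_w\big\{\|\xi-Zw\|^2+w^\top Uw\big\},\qquad U=\epsilon B_s+\epsilon^2B_a^\top(Z^\top Z+\epsilon B_s)^{-1}B_a .\tag{17}$$

Since $U\succ0$, we get $Q\succ0$.

We bound $U$ in two ways. As $\|B_a\|\le1$ and $Z^\top Z\succeq aI$, we have $U\preceq\epsilon(B_s+\eta I)$. Also, $B^{-1}$ forms partial sums, so its symmetric part is $\frac12(I+\mathbf 1\mathbf 1^\top)\otimes I_p\succeq\frac12I$. Hence $U\preceq\epsilon(B_s+B_a^\top B_s^{-1}B_a)\preceq2\epsilon I$.

Choose $w$ attaining $\gamma$, shifted so that $\bar w=0$. Then $\mathbb E\,w^\top B_sw=(1+1/b)\|w\|^2$, so $\mathbb E\,w^\top Uw\le\vartheta\tau(w)$. By (8) and (17),

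$$\xi^\top Q\xi\le\|\xi-\bar Zw\|^2+D,\qquad D:=\vartheta\mathcal D_K(w)=\vartheta\gamma\,\mathcal N(w).$$

Put $h=\Pi_0\bar Zw$. By (8), $\|h\|^2=\mathcal N(w)-\mathcal D_C(w)$. The private rows give

$$\|\bar Zw-Xv\|^2\ge a\sum_i\|w_i-v\|^2=a\|w\|^2+ab\|v\|^2,$$

so $h\neq0$. Take $g=D/\|h\|^2$ and $\xi=\bar Zw+gh$. Then $\Pi_0\xi=(1+g)h$, and

$$\frac{\xi^\top Q\xi}{\|\Pi_0\xi\|^2}\le\frac g{1+g}=\frac D{\mathcal N(w)-\mathcal D_C(w)+D}\le\vartheta\gamma .$$

Finally, $\|\xi-Xv\|^2=\|\bar Zw-Xv\|^2+(2g+g^2)\|h\|^2\ge ab\|v\|^2$. ∎

**Part 6. A real eigenvalue near one.** Let $\eta\le1/15$ and $\gamma\le1/3$, so that $s_0=(1+3\eta)\gamma\le2/5$. For $0<s\le s_0$, put

$$c_s=\frac{\epsilon s}{1-2s}\le2\epsilon<\lambda_p,\qquad N_s=I-\frac{XX^\top}{c_s}.$$

Then $N_s^{-1}=I-X(H-c_sI)^{-1}X^\top$. For the vector of Lemma A.2,

$$\xi^\top N_s^{-1}\xi=\min_v\big\{\|\xi-Xv\|^2-c_s\|v\|^2\big\}\ge(1-\eta)\|\Pi_0\xi\|^2 .$$

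Since $(1-\eta)s_0\ge(1+\eta)\gamma$, the largest eigenvalue of the symmetric matrix $sN_s^{-1}-Q$ is nonnegative at $s=s_0$. It is negative for small $s$. By continuity, there are $s\in(0,s_0]$ and $e\ne0$ with $se=QN_se$.

Substitution shows that $(e,\ \rho\frac{1-s}sX^\top e)$ is an eigenvector of (16) with eigenvalue $1-s$. Starting from this error and applying Jensen's inequality gives $r\ge1-s_0$. ∎

### A.3. Proof on Proposition 3.4

(i) The hypothesis gives $\theta\mathcal D_H\le\mathcal N\le\theta'\mathcal D_H$. The minimum of $\mathcal D_M/\mathcal D_H$ is $\alpha_M$.

(ii) It suffices to prove $\mathcal N\le(b-1)\mathcal D_H$. By a change of coordinates and a shift, assume $H=I$ and $\bar w=0$. The stacked matrix $J=[H_1^{1/2};\dots;H_b^{1/2}]$ is then an isometry, and

$$\sqrt{\mathcal N(w)}=\max\Big\{\sum_i\langle H_i^{1/2}\xi_i,w_i\rangle:\ \|\xi\|=1,\ J^\top\xi=0\Big\}.$$

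Let $\xi^{(i)}$ be $\xi$ with all blocks but the $i$-th set to zero. Then

$$H_i^{1/2}\xi_i=J^\top\big(\xi^{(i)}-\|\xi_i\|^2\xi\big),$$

whose squared norm is at most $\|\xi_i\|^2-\|\xi_i\|^4$. These bounds sum to at most $1-1/b$. Cauchy–Schwarz gives $\mathcal N(w)\le(1-1/b)\|w\|^2=(b-1)\mathcal D_H(w)$.

For sharpness, let $p=b-1$ and let $g_1,\dots,g_b$ be the vertices of a centered regular simplex with $\sum_ig_ig_i^\top=I$. Then $\|g_i\|^2=1-1/b$. Take

$$C=\alpha I,\qquad A_i=(1-2\alpha)g_ig_i^\top+\alpha I/b,$$

so that $H=I$. These Gram matrices can be realized with arbitrarily small leverage by using many short rows.

For $w_i=g_i$, the minimizer in $\mathcal N$ is $v=0$. Hence $\mathcal N(w)\ge(1-2\alpha)(b-1)^2/b$, while $\mathcal D_C(w)=\alpha(b-1)/b$. Thus $\gamma(C)/\alpha_C\le1/((1-2\alpha)(b-1))$. Let $\alpha\to0$. ∎

### A.4. Proof on Corollary 3.5

(i) The law of large numbers gives $bA_i/n\to(1-\alpha)\Sigma$, $bH_i/n\to\Sigma$ and $K/n\to\alpha\Sigma$. Finite second moments give $\max_j\|x_j\|^2/n\to0$. Hence $\delta\to0$, and $\gamma\to\alpha$ by Proposition 3.4(i). Apply Theorem 3.3.

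(ii) We use two facts about an $N\times p$ standard Gaussian matrix with $N\ge p$.

- Its singular values lie in $[\sqrt N-\sqrt p-s,\ \sqrt N+\sqrt p+s]$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek 2001).
- If $p/N\to\omega\in(0,1)$, its least singular value divided by $\sqrt N$ tends to $1-\sqrt\omega$ (Silverstein 1985).

The value $\gamma$ is unchanged if every matrix $M$ in its definition is replaced by $\tilde M=\Sigma^{-1/2}M\Sigma^{-1/2}$. By the first fact, $b\tilde A_i/(n-m)$ and $b\tilde H_i/n$ are $I+o(1)$ in operator norm. Apply both facts along subsequences on which $p/m$ converges. This gives

$$\lambda_{\min}(\tilde C)=(1+o(1))(\sqrt m-\sqrt p)^2,$$

which is of order $m$.

The condition on $\rho$ gives $\|\tilde K-\tilde C\|=o(m)$ and $\eta\to0$. The chi-squared tail bound gives $\ell=O((p+\log n)/n)\to0$. Proposition 3.4(i) and Theorem 3.3 finish the proof. ∎

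### A.5. Proof on Theorem 3.6

Assume $T<\infty$. For every start with $X^\top t^0=0$, we then have $\sum_k\|e^k\|\le T\Delta_0$. Since $QX$ is injective, (16) also forces $d^k\to0$.

**First bound.** Start from $e^0=\Pi_0\xi$ and $d^0=0$, with $\xi$ from Lemma A.2. By (16),

$$\langle e^0,Q^{-1}(e^k-e^{k+1})\rangle=\langle e^0,e^k\rangle .$$

Sum over $k$ and use Cauchy–Schwarz:

$$T\|e^0\|^2\ge\langle e^0,Q^{-1}e^0\rangle\ge\frac{\langle e^0,\xi\rangle^2}{\xi^\top Q\xi}\ge\frac{\|e^0\|^2}{2\gamma}.$$

**Second bound.** Start from $e^0=0$, with $d^0$ a unit eigenvector of $H$ for $\lambda_p$. Then $\Delta_0=\sqrt{\lambda_p}$, and (16) gives

$$1=\rho\sum_{k\ge1}\langle Xd^0,e^k\rangle\le\rho\lambda_pT .$$

**Consequences.** Proposition 3.4(i) gives $\theta\gamma\le\|v\|_K^2/\|v\|_H^2$ for all $v\ne0$. Take a top eigenvector of $H$ and use $1/\rho\le\lambda_pT$:

$$1\le2\gamma T\le\frac2\theta\Big(\alpha T+\frac{(b+1)T^2}\kappa\Big).$$

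One of the two terms on the right is at least $1/2$, which proves the first consequence.

If $m<p$, choose $v\ne0$ in $\ker C$ within the span of the top $m+1$ eigenvectors of $H$. The same argument gives $1\le2(b+1)T^2\lambda_p/(\theta\lambda_{m+1})$. ∎

### A.6. Proof on Theorem 3.7

Since $\mathcal N\ge\mathcal D_C$, we have $\gamma_\ell\le1$. By hypothesis, $\eta\le\mu\gamma_\ell/36$.

Condition on the history through an iteration $k\ge1$. Let $v$ minimize $\|z-Xv\|$, and put

$$\mathsf a=\mathbb E\|z^+-z\|^2,\qquad \mathsf u=\epsilon\,\mathbb E\|u_1-u_0\|^2 .$$

Whatever the order, $z^+$ lies in the range of the new $Z$. Lemma A.1(a) and (c) therefore give $\|z-Xv\|^2\le\mathsf a/\gamma_\ell$. Hence $\mathbb E\|z^+-Xv\|^2\le4\mathsf a/\gamma_\ell$. By (4),

$$a\|\beta-v\|^2\le\frac{\mathsf a}{\gamma_\ell},\qquad a\,\mathbb E\max_i\|w_i^+-v\|^2\le\frac{4\mathsf a}{\gamma_\ell}.$$

Thus $2\epsilon\,\mathbb E\|\beta^+-\beta\|^2\le18\eta\,\mathsf a/\gamma_\ell\le\mu\mathsf a/2$. By (6),

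$$V-\mathbb EV^+\ge\frac{\mu\mathsf a}2+\mathsf u .$$

On the other hand, (7) gives

$$V\le\frac{\nu\mathsf a}{\gamma_\ell}+2\mathsf u+2\epsilon\,\mathbb E\|u_1-v\|^2\le\frac{(\nu+8\eta)\mathsf a}{\gamma_\ell}+2\mathsf u\le\frac{11\nu\,\mathsf a}{9\gamma_\ell}+2\mathsf u .$$

Together these yield $\mathbb EV^+\le(1-\mu\gamma_\ell/(3\nu))V$. Iterate, and use the left inequality in (7). ∎

### A.7. Proof on Proposition 3.8

Let $\xi$ denote the error $(t-t^*,\beta-\beta^*)$. An iteration applies one of finitely many maps fixing $\xi=0$. Each is continuously differentiable near $0$, by the implicit function theorem. After dividing the $j$-th dual error by $f_j''(x_j^\top\beta^*)^{1/2}$, their derivatives are the least squares iteration matrices $M$ for the weighted features.

Pick $q_1\in(\tilde r,\min\{q,1\})$. For independent copies $M_1,M_2,\dots$ of $M$, define

$$W(\xi)=\sum_{k\ge0}q_1^{-2k}\,\mathbb E\|M_k\cdots M_1\xi\|^2 .$$

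This is a finite positive definite quadratic form, and $\mathbb EW(M\xi)\le q_1^2W(\xi)$.

Fix $q_2\in(q_1,\min\{q,1\})$. On a small set $\{W\le\omega\}$, the nonlinear iteration satisfies $\mathbb EW(\xi^+)\le q_2^2W(\xi)$. So $q_2^{-2k}W(\xi^k)$, stopped on leaving this set, is a nonnegative supermartingale. The probability of leaving is at most $W(\xi^0)/\omega$. On the complementary event the supermartingale is almost surely bounded, which gives $\|\xi^k\|=O(q_2^k)$. ∎

## B. Proofs on Section 4

### B.1. Proof on Proposition 4.1

Run Algorithm 1 from $t^0=0$ and $\beta^0=\beta^*$, so that $z^0=y$ and $u=\beta^*$ for every $\rho$. Update (1) is

$$w_i=(X_{S_i}^\top X_{S_i}+\epsilon I)^{-1}(X_{S_i}^\top z_{S_i}+\epsilon u).$$

It is continuous at $\epsilon=0$, where it becomes the update of Algorithm 2 and no longer involves $u$. For fixed $k$ there are finitely many random outcomes, so we may let $\rho\to\infty$ in (3). ∎

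### B.2. Proof on Proposition 4.2

Whitening leaves $\ell$ unchanged. In the new coordinates, $a\ge s$ and $H_i\preceq\chi sI$, so $\delta\le\delta_0$. Moreover,

$$\mathcal D_K(w)\ge\delta_0s\sum_i\|w_i-\bar w\|^2,\qquad \mathcal N(w)\le\chi s\sum_i\|w_i-\bar w\|^2 .$$

Since $\chi\ge1$, it follows that $\min\{\gamma,1/3\}\ge\delta_0/\chi$. Theorem 3.3 and $c\sqrt{\delta_0}\le1/2$ give the claim. ∎
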